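# On the Smallest L¹ Error of Box Gaussian Mixture Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Box Gaussian Mixture Approximation (BGMA) cuts the state space into boxes and replaces the distribution in each box by a Gaussian with the same weight, mean and covariance. It is known to converge weakly. This paper asks whether another choice of shrinking cells gives convergence in $L^1$, either for the prior or for the posterior after one update by a bank of Extended Kalman Filters. We assume a bounded, almost everywhere continuous prior density on $\mathbb R^d$ with finite covariance, Gaussian mixture noise, and a measurement function that is $C^1$ outside a finite set. For arbitrary boxes the limiting error is at least $2\,\mathrm P(\chi^2_{d+2}\le d\ln(6/\pi))$, which exceeds $0.22$ for $d\le3$ and decays exponentially in $d$. The recent simplex inequality for isotropic constants gives a bound of the same form for all convex cells. Conversely, we construct partitions into axis-parallel boxes whose limiting error is at most $Ce^{-cd}$. The smallest limiting error is therefore $e^{-\Theta(d)}$, whereas that of the grid used in BGMA tends to the maximal value $2$ as $d$ grows. The constants in our lower and upper exponents differ.**

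***Index Terms*—Filter banks, Gaussian mixture, Isotropic constant, Lower bounds, Moment matching, Tilings**

## I. Introduction

We study one measurement update of a nonlinear filter. The state $x\in\mathbb R^d$ has prior density $p$, and we observe

$$y=h(x)+v, \tag{1}$$

where the error $v$ is independent of $x$. Three assumptions are in force throughout.

1. The density $p$ is bounded, is continuous almost everywhere, and has finite second moments.
2. The density $p_v$ of $v$ is a finite mixture of non-singular Gaussians.
3. The function $h$ is continuously differentiable outside a finite set. On that set its Jacobian $h'$ is given arbitrary values.

For a fixed measurement $y$, the posterior density is

$$p^+(\xi)\propto\Lambda(\xi)p(\xi),\qquad \Lambda(\xi)=p_v(y-h(\xi)). \tag{2}$$

A Gaussian Mixture Filter replaces $p$ by a mixture of narrow Gaussians and updates the components with Extended Kalman Filters (EKFs) [2], [3]. The classical measure of accuracy is the $L^1$ distance between densities, which is twice the total variation distance.

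Ali-Löytty [1] obtains the mixture by matching weights, means and covariances on the boxes of a grid. This is the Box Gaussian Mixture Approximation (BGMA). It needs no optimization, since the cells determine all the parameters. The convergence to the exact prior and posterior in [1] is weak convergence, so it is natural to ask whether better cells would give convergence in $L^1$.

Several earlier results bear on this question. If the components need not come from a partition, the density of a split Gaussian can converge [4], and sharp component counts are known for univariate location mixtures [5]. Adaptive splitting rules that preserve the overall mean and covariance are compared in [6]. Gaussians on a uniform grid, with width proportional to the spacing, are known to leave a saturation error [7], but that Fourier argument does not cover cells of varying size and shape. The closest recent work is by Darijani et al. [8], who match moments on the simplices of a triangulated domain. They bound the Kullback–Leibler divergence from above by a quantity that grows linearly in $d$. They observe numerically that it decreases under refinement, and leave its convergence open.

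Our first contribution is a lower bound. No sequence of partitions into shrinking boxes gives $L^1$ convergence, however it is adapted to $p$, $h$ and $y$. The same holds for simplices, and the divergence in [8] cannot tend to zero. For general convex cells we use the simplex inequality of the recent preprint [9]. None of our other results depends on that preprint.

The lower bound decays exponentially in $d$, while the limiting error of the BGMA grid tends to $2$. Our second and main contribution is an example showing that the exponential decay really occurs, even for axis-parallel boxes. Let $\tau_d^{\rm box}$ and $\tau_d^{\rm conv}$ be the infima of the lower limit of the $L^1$ error over sequences of partitions into shrinking boxes and shrinking convex cells, respectively. We prove that

$$c'e^{-0.042d}\le\tau_d^{\rm box}\le Ce^{-cd},\qquad c'e^{-d/2}\le\tau_d^{\rm conv}\le\tau_d^{\rm box}, \tag{3}$$

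with positive absolute constants $c$, $c'$ and $C$.

The paper is organized as follows. Section II defines the mixture of a partition. Section III proves the lower bounds, and Section IV treats grids. Section V builds a three-dimensional element, which Section VI uses to construct the example. Two technical proofs are in the appendices.

## II. Gaussian Mixture of a Partition

In this section, we define the approximation and reduce its error to a geometric quantity. We write $\mathrm N^\mu_\Sigma$ for a Gaussian density, $|A|$ for volume, and $t_+=\max(t,0)$. Null sets are ignored. A *box* in $\mathbb R^d$ is a product of intervals.

*Definition 1 (Mixture of a partition):* A partition $\mathcal P$ is a finite family of disjoint Borel sets, called cells, of total probability one. Cells of probability zero are discarded. Let $\alpha_A$ be the prior probability of the cell $A$, and let $\mu_A$ and $\Sigma_A$ be the mean and covariance of $x$ given $x\in A$. The approximate prior and posterior are

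$$q=\sum_{A\in\mathcal P}\alpha_A\mathrm N^{\mu_A}_{\Sigma_A},\qquad q^+\propto\sum_{A\in\mathcal P}\alpha_A\Lambda_A\mathrm N^{\mu_A}_{\Sigma_A}, \tag{4}$$

where $\Lambda_A(\xi)=p_v\big(y-h(\mu_A)-h'(\mu_A)(\xi-\mu_A)\big)$.

The density $q^+$ is the output of the bank of EKFs [1, Eq. (10)]. If $h=0$, then $q^+=q$ and $p^+=p$. Every result below on the posterior therefore contains the corresponding result on the prior.

In [1] a Gaussian may be split in only $d$ of its dimensions. After whitening, the other dimensions form an independent factor that is reproduced exactly. Our results on the prior then apply with $d$ equal to the number of split dimensions.

*Definition 2 (Fine sequence):* A sequence of partitions $\mathcal P_N$ is *fine* if, for every $\delta>0$, the total probability of the cells of diameter greater than $\delta$ tends to zero. We denote the densities (4) of $\mathcal P_N$ by $q_N$ and $q_N^+$.

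Small cells are what justifies the linearization. Some such condition is necessary for a lower bound, because the single cell $\mathbb R^d$ reproduces a Gaussian prior exactly.

*Definition 3 (Gaussian of a cell):* Let $A$ be a bounded set of positive volume. Let $m_A$ and $S_A$ be the mean and covariance of the uniform distribution on $A$. We define

$$g_A=|A|\,\mathrm N^{m_A}_{S_A},\qquad L_A=\frac{(\det S_A)^{1/(2d)}}{|A|^{1/d}}.$$

The affine invariant $L_A$ is the *isotropic constant* of $A$. For a family $\mathcal T$ of such sets we write $g_{\mathcal T}=\sum_{A\in\mathcal T}g_A$.

We have $g_{A\times A'}=g_A\otimes g_{A'}$. An interval $I$ with center $s$ and length $\ell$ has

$$g_I(t)=\varphi\Big(\frac{t-s}{\ell}\Big),\qquad \varphi(t)=\sqrt{6/\pi}\;e^{-6t^2}.$$

By Poisson summation, the unit intervals centered at the integers give

$$\theta(t)=\sum_{j\in\mathbb Z}\varphi(t-j)=1+2\sum_{j\ge1}\rho^{j^2}\cos 2\pi jt,\qquad \rho=e^{-\pi^2/6}. \tag{5}$$

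*Lemma 4 (Local form):* Let $\mathcal P_N$ be fine, and let $p_A^+$ denote the average of $p^+$ over $A$. There are families $\mathcal G_N\subset\mathcal P_N$ of bounded cells, with total probability tending to one, such that

$$\|q_N^+-p^+g_{\mathcal G_N}\|_1\to0,\qquad \sum_{A\in\mathcal G_N}\|(p^+-p^+_A)g_A\|_1\to0. \tag{6}$$

The same holds for any subfamilies of $\mathcal G_N$ whose total probability tends to one.

*Proof:* See Appendix A. □

Since $p^+$ is at most a constant times $p$, the posterior probability of these families also tends to one.

*Lemma 5 (Periodic partitions):* Let $\mathcal T$ be a $\mathbb Z^d$-periodic decomposition of $\mathbb R^d$ into bounded cells, finitely many per period. Suppose that the cells of $\mathcal P_N$ of the form $A/N$, $A\in\mathcal T$, have total probability tending to one. Then $\mathcal P_N$ is fine and

$$\|q_N^+-p^+\|_1\to\int_{[0,1]^d}|g_{\mathcal T}-1|.$$

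*Proof:* Fineness is immediate. In Lemma 4 we keep only cells of the form $A/N$, so that $g_{\mathcal G_N}(\xi)\le g_{\mathcal T}(N\xi)$. For a bounded periodic function $u$ we have

$$\int p^+(\xi)u(N\xi)\,\mathrm d\xi\to\int_{[0,1]^d}u, \tag{7}$$

as is seen by approximating $p^+$ in $L^1$ by step functions.

The function $g_{\mathcal T}$ is bounded and has mean one. By (6) and (7), both $p^+g_{\mathcal G_N}$ and $p^+g_{\mathcal T}(N\cdot)$ have integral tending to one. Their difference has constant sign, so it tends to zero in $L^1$. Hence $\|q_N^+-p^+g_{\mathcal T}(N\cdot)\|_1\to0$. Now apply (7) to $u=|g_{\mathcal T}-1|$. □

## III. Lower Bounds

In this section, we show that the Gaussian of a convex cell rises above the density that it replaces. The other components are non-negative and cannot remove the excess. For $a>0$ put

$$\beta_d(a)=2\,\mathrm P(\chi^2_{d+2}\le ad),$$

which is positive and increasing in $a$.

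*Lemma 6 (Excess of one cell):* If $a=-\ln(2\pi L_A^2)>0$, then

$$2\int(g_A-1)_+=\beta_d(a)\,|A|.$$

*Proof:* We have $g_A(\xi)=e^{(ad-U)/2}$, where $U=(\xi-m_A)^TS_A^{-1}(\xi-m_A)$. Under the density $g_A/|A|$, the variable $U$ has the $\chi^2_d$ distribution. Thus

$$\int(g_A-1)_+=|A|\;\mathrm E\big(1-e^{-(ad-U)/2}\big)_+.$$

The function $(1-e^{-t/2})_+$ is the distribution function of $\chi_2^2$, so the expectation equals $\mathrm P(\chi^2_{d+2}\le ad)$. □

A box, and any non-singular affine image of it, has $L_A^2=1/12$. A simplex $\Delta$ has (see, e.g., [8, Eq. (2.17)])

$$L_\Delta^{2d}=\frac{(d!)^2}{(d+1)^{d+1}(d+2)^d}\le e^{-2d}. \tag{8}$$

The inequality follows from $d!\le e\,d^{d+1/2}e^{-d}$, $(1+1/d)^{d+1}\ge e$ and $(1+2/d)^d\ge3$. For other convex cells we quote the following result.

*Theorem 7 (Simplex inequality [9]):* Every convex body $A\subset\mathbb R^d$ satisfies $L_A\le L_\Delta$, where $\Delta$ is a $d$-dimensional simplex.

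*Theorem 8 (Lower bound):* Let $a>0$, and let $\mathcal P_N$ be a fine sequence whose bounded cells satisfy $2\pi L_A^2\le e^{-a}$. Then

$$\liminf_{N\to\infty}\|q_N^+-p^+\|_1\ge\beta_d(a).$$

We may take $a=\ln(6/\pi)$ for boxes and $a=2-\ln2\pi$ for simplices. By Theorem 7, the latter value applies to all convex cells.

*Proof:* Non-negative numbers satisfy $(\sum_i t_i-1)_+\ge\sum_i(t_i-1)_+$. Both $q_N^+$ and $p^+$ are probability densities, so Lemmas 4 and 6 give

$$\begin{aligned}
\|q_N^+-p^+\|_1&=2\int(q_N^+-p^+)_+\\
&=2\int p^+\,(g_{\mathcal G_N}-1)_++o(1)\\
&\ge2\sum_{A\in\mathcal G_N}\int p^+\,(g_A-1)_++o(1)\\
&=2\sum_{A\in\mathcal G_N}p_A^+\int(g_A-1)_++o(1)\\
&\ge\beta_d(a)\sum_{A\in\mathcal G_N}\int_Ap^++o(1).
\end{aligned}$$

The last sum tends to one. □

For boxes, the bound exceeds $0.228$, $0.275$ and $0.285$ when $d=1$, $2$ and $3$, respectively. For general $d$, bounding the exponential factor in the $\chi^2$ density and using Stirling's formula gives

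$$\frac{\beta_d(a)}2\ge\frac{(ad/2)^{d/2+1}e^{-ad/2}}{\Gamma(d/2+2)}\ge\frac{c_a}{\sqrt d}\,e^{-d(a-1-\ln a)/2}, \tag{9}$$

where $c_a>0$ depends only on $a$. For the two values of $a$ in Theorem 8, the number $(a-1-\ln a)/2$ is less than $0.042$ and $0.5$, respectively. This proves the lower bounds in (3).

For a uniform density the bound holds without passing to a limit.

*Corollary 9 (Uniform density):* Let $p$ be uniform on a bounded set $\Omega$. Suppose that $\Omega$ is divided into finitely many cells with $2\pi L_A^2\le e^{-a}$, where $a>0$. Then

$$\|q-p\|_1\ge\beta_d(a),\qquad D_{\rm KL}(p\,\|\,q)\ge\tfrac12\beta_d(a)^2.$$

*Proof:* Here $q=g_{\mathcal P}/|\Omega|$ and $p\le1/|\Omega|$. Hence

$$2\int(q-p)_+\ge\frac2{|\Omega|}\sum_{A\in\mathcal P}\int(g_A-1)_+\ge\beta_d(a).$$

The second claim is Pinsker's inequality. □

In particular, the divergence studied in [8] stays away from zero under every refinement, in every dimension. For triangles we may take $a=\ln(3\sqrt3/\pi)$, so every planar triangulation has $L^1$ error above $0.18$.

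## IV. Error of Grids

In this section, we compare BGMA with the lower bound. After whitening, the BGMA of a Gaussian [1, Def. 16] is the mixture of the standard Gaussian for a grid of cubes of side $1/N$, completed by unbounded outer boxes. By Lemma 5, its prior and posterior errors both tend to

$$\int_{[0,1]^d}\Big|\prod_{j=1}^d\theta(\xi_j)-1\Big|\,\mathrm d\xi.$$

For $d=1$ this is at most $\frac4\pi\sum_{j\ge1}\rho^{j^2}<0.248$, which is close to the lower bound $0.228$. In high dimension, however, all grids are almost as bad as possible.

*Theorem 10 (Grids):* Let $p$ be the standard Gaussian. Let $\mathcal P_N$ be fine, and let each $\mathcal P_N$ be a product of $d$ partitions of $\mathbb R$ into intervals. Then

$$\liminf_{N\to\infty}\|q_N-p\|_1\ge2-2\cdot0.994^d.$$

*Proof:* The affinity $H=\int\sqrt{pq}$ of two densities satisfies

$$2(1-H)\le\|p-q\|_1\le2\sqrt{1-H^2}.$$

The density $q_N$ is a product of $d$ univariate mixtures, each coming from a fine sequence. By Theorem 8, the affinity of each factor with the standard Gaussian is eventually at most $\sqrt{1-0.114^2}<0.994$. Affinities multiply under products. □

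Staggering the boxes like bricks in a wall does not make the error small either. Suppose that $p$ is the standard Gaussian and that the first sides of all boxes belong to one partition of $\mathbb R$. Then the first marginal of $q_N$ is the mixture of that partition, so the limiting error of a fine sequence exceeds $0.228$ for every $d$.

*Remark 11 (Convexity is needed):* Color slabs of width $1/(lk^d)$, orthogonal to the first axis, cyclically with $k^d$ colors. Assign to the colors the $k^d$ shifts of the unit grid by points of $\{0,1/k,\dots,(k-1)/k\}^d$, and cut each color class by its own grid. As $l\to\infty$, the Gaussian of each resulting cell tends in $L^1$ to $k^{-d}$ times that of its cube. So $g_{\mathcal T}$ tends to the average of the $k^d$ shifts of $\theta^{\otimes d}$. This Riemann sum tends uniformly to one as $k\to\infty$. By Lemma 5, non-convex cells allow an arbitrarily small limiting error in every dimension.

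## V. Two Interlocking Regions

In this section, we divide the three-dimensional torus into two regions that can be tiled at random, each on its own. Their expected Gaussian sums will overlap by a fixed amount and yet add up to one as accurately as we wish.

Let $\mathbb T=\mathbb R/\mathbb Z$. A *box* in $\mathbb T^k$ is a product of arcs of positive length at most $1/2$. A *region* is a finite union of boxes, and a *tiling* of a region is a decomposition into finitely many boxes. On the torus, $g_A$ denotes the periodization of the Gaussian of a lift of $A$. A tiling $\mathcal T$ of $\mathbb T^k$ lifts to a periodic tiling of $\mathbb R^k$ with the same function $g_{\mathcal T}$. From now on, $\|\cdot\|$ is the norm of $L^2(\mathbb T^k)$.

*Lemma 12 (Square norms):*

1. Every box $A\subset\mathbb T^k$ satisfies $\|g_A\|^2\le0.98^k|A|$.
2. There is an absolute constant $V$ such that $\|g_{\mathcal T}\|^2\le V$ for every tiling $\mathcal T$ of a region in $\mathbb T^k$, $k\le5$.

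*Proof:* See Appendix B. □

The lower bound for boxes came from $\varphi(0)=\sqrt{6/\pi}>1$. The first part of Lemma 12, which drives the example, comes from $\int\varphi^2=\sqrt{3/\pi}<1$.

*Definition 13 (Attainable means):* For a region $B$, let $\mathcal K(B)$ be the closed convex hull in $L^2$ of the functions $g_{\mathcal T}$, where $\mathcal T$ runs over the tilings of $B$. Put $\mathcal D(B)=\mathcal K(B)-1_B$.

The elements of $\mathcal K(B)$ are non-negative. They are the limits of expectations $\mathrm E\,g_{\mathcal T}$ for random tilings of $B$ that take finitely many values.

*Lemma 14 (Properties of $\mathcal D$):*

1. We have $0\in\mathcal D(B)$, and $\mathcal D(B)\subset\mathcal D(B')$ whenever $B\subset B'$.
2. If $u:\mathbb T\to\mathbb R$ has period $1/2$ and mean zero, and its Fourier coefficients satisfy $\sum_{k\in\mathbb Z}|\hat u(k)|\le\rho$, then $u\in\mathcal D(\mathbb T)$.
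3. Let $B\subset\mathbb T$ and $B'\subset\mathbb T^2$ be regions. If $u\in\mathcal D(B)$ and $\sigma$ is measurable with $0\le\sigma\le1_{B'}$, then $u\otimes\sigma\in\mathcal D(B\times B')$. If also $-u\in\mathcal D(B)$, it is enough that $|\sigma|\le1_{B'}$.

*Proof:* Unions and products of tilings are tilings. Therefore

$$\mathcal K(B)+\mathcal K(B')\subset\mathcal K(B\cup B') \tag{10}$$

for disjoint regions, and

$$w\otimes w'\in\mathcal K(B\times B')\quad\text{for } w\in\mathcal K(B),\ w'\in\mathcal K(B'). \tag{11}$$

1) Cut an arc $I$ into $l$ equal arcs. The resulting functions $g_{\mathcal T}$ are bounded in $L^2$ by Lemma 12, and $\int ug_{\mathcal T}\to\int_Iu$ for continuous $u$ as $l\to\infty$. So they converge weakly to $1_I$. A closed convex set is weakly closed, hence $1_I\in\mathcal K(I)$. By (10) and (11), $1_B\in\mathcal K(B)$ for every region. Adding $1_{B'\setminus B}$ by means of (10) proves the inclusion.

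2) For $k\ge2$, the tiling of $\mathbb T$ by $k$ equal arcs, one of them centered at $s$, has $g_{\mathcal T}(t)=\theta(k(t-s))$. Average over $s$ with the probability density $1+\cos(2\pi ks+\omega)$. By (5), the result is $1+\rho\cos(2\pi kt+\omega)$. So $\mathcal D(\mathbb T)$ contains $\rho\cos(2\pi kt+\omega)$ for all $k\ge2$ and all $\omega$. The function

$$u(t)=\sum_{k\ge2}2|\hat u(k)|\cos(2\pi kt+\omega_k)$$

is a countable convex combination of these functions and zero.

3) Suppose first that $\sigma$ takes a constant value $\sigma_Q$ on each box $Q$ of a tiling of $B'$. Convexity gives $1_B+\sigma_Qu\in\mathcal K(B)$. By (10) and (11),

$$1_{B\times B'}+u\otimes\sigma=\sum_Q(1_B+\sigma_Qu)\otimes1_Q\in\mathcal K(B\times B').$$

A general $\sigma$ is an $L^2$ limit of such step functions obeying the same bounds. □

We now define the two regions. Let

$$E_0=[0,\tfrac14)\cup[\tfrac12,\tfrac34),\qquad E_1=\mathbb T\setminus E_0,$$

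and let $B_b\subset\mathbb T^3$ consist of the points with at least two coordinates in $E_b$, for $b=0,1$. These regions partition $\mathbb T^3$. They are the two labyrinths bounded by the regular skew polyhedron $\{4,6\,|\,4\}$ [10]. Each contains complete circles in all three coordinate directions, and we correct errors along these circles.

*Theorem 15 (Exact sum with overlap):* There are $w_0\in\mathcal K(B_0)$ and $w_1\in\mathcal K(B_1)$ such that

$$w_0+w_1=1\qquad\text{and}\qquad\|w_0\|^2+\|w_1\|^2<1.$$

*Proof:* We first find a tiling of $\mathbb T$ whose error vanishes on the boundary of $E_0$. For $0<s\le1/3$, cut each quarter of $\mathbb T$ into three arcs of relative lengths $s$, $1-2s$, $s$. The value $g_{\mathcal T}(0)$ of this tiling is continuous in $s$. At $s=1/3$ it equals

$$\theta(\tfrac12)=1-2\rho+2\rho^4-\dots<1.$$

The four arcs nearest to $0$ contribute at least $2\varphi(\tfrac12)+2\varphi\big(\tfrac1{2-4s}\big)$, which tends to $4\varphi(\tfrac12)>1.2$ as $s\to0$. We can therefore fix $s$ so that $g_{\mathcal T}(0)=1$.

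Let $\mathcal T_b$ be the part of $\mathcal T$ that tiles $E_b$, and put

$$u_b=g_{\mathcal T_b}-1_{E_b}\in\mathcal D(E_b),\qquad r=g_{\mathcal T}-1,\qquad r_b=r\,1_{E_b}.$$

Then

$$u_0+u_1=r=r_0+r_1. \tag{12}$$

The function $r$ is smooth, has period $1/4$ and mean zero, and vanishes at the multiples of $1/4$. Hence $r_0$ and $r_1$ are Lipschitz functions with period $1/2$ and mean zero. In particular, their Fourier series converge absolutely.

Choose $0<\delta\le1$ so small that

$$\delta\sum_k|\hat r_b(k)|\le\rho\quad(b=0,1),\qquad \delta\max g_{\mathcal T}\le1.$$

Then $\delta|r_b|\le\rho\,1_{E_b}$. Let $\eta_0(t)=(\sin4\pi t)_+$ and $\eta_1(t)=(-\sin4\pi t)_+$, so that $0\le\eta_b\le1_{E_b}$. By part 2 of Lemma 14, the functions $\pm\delta r_b$ and $\pm\rho(\eta_0-\eta_1)$ belong to $\mathcal D(\mathbb T)$.

Part 3 of Lemma 14, with the coordinates permuted where necessary, gives

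$$\begin{aligned}
\delta\,u_0\otimes\eta_0\otimes\eta_1&\in\mathcal D(E_0\times E_0\times E_1),\\
\delta\,r_0\otimes\eta_0\otimes(\eta_0-\eta_1)&\in\mathcal D(E_0\times E_0\times\mathbb T),\\
-\delta\,r_0\otimes\eta_0\otimes\eta_0&\in\mathcal D(\mathbb T\times E_0\times E_0),
\end{aligned} \tag{13}$$

and

$$\begin{aligned}
\delta\,u_1\otimes\eta_0\otimes\eta_1&\in\mathcal D(E_1\times E_0\times E_1),\\
\delta\,r_1\otimes(\eta_1-\eta_0)\otimes\eta_1&\in\mathcal D(E_1\times\mathbb T\times E_1),\\
-\delta\,r_1\otimes\eta_1\otimes\eta_1&\in\mathcal D(\mathbb T\times E_1\times E_1).
\end{aligned} \tag{14}$$

The regions in (13) lie in $B_0$, and those in (14) lie in $B_1$. Using part 1 of Lemma 14 and averaging each triple, we obtain

$$w_b:=1_{B_b}+\frac\delta3\,(u_b-r_b)\otimes\eta_0\otimes\eta_1\in\mathcal K(B_b).$$

By (12), $w_0+w_1=1$. In the interior of $E_1\times E_0\times E_1$ we have

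$$w_0=\frac\delta3\,g_{\mathcal T_0}\otimes\eta_0\otimes\eta_1\in(0,\tfrac13].$$

Thus $w_0w_1>0$ on a set of positive measure. Since both functions are non-negative,

$$\|w_0\|^2+\|w_1\|^2=1-2\int w_0w_1<1.$$

□

## VI. Boxes with Exponentially Small Error

In this section, we tile the products of the two regions independently of one another. The exact sum in Theorem 15 removes the bias, and the overlap makes the fluctuations average out. The second moment argument is of the kind used for random cascades [11]. Approximating a density by many randomly placed kernels is also the idea behind soft covering [12].

*Theorem 16 (Tiling of the torus):* There is an absolute constant $\lambda<1$ such that, for every $d\ge3$, some tiling $\mathcal T$ of $\mathbb T^d$ satisfies

$$\|g_{\mathcal T}-1\|^2\le(2VJ+1)\lambda^{J-1},\qquad J=\lfloor d/3\rfloor.$$

*Proof:* Fix $\lambda\in[0.98,1)$ with $\lambda>\|w_0\|^2+\|w_1\|^2$. Divide the coordinates into $J$ groups, the first $J-1$ of size three and the last of size three, four or five. For $j<J$ put $B_{j,b}=B_b$ and $w_{j,b}=w_b$. For the last group put $B_{J,b}=B_b\times\mathbb T^{d-3J}$ and $w_{J,b}=w_b\otimes1$. By (11) and Lemma 14, $w_{j,b}\in\mathcal K(B_{j,b})$ for all $j$.

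Choose finitely supported distributions $\pi_{j,b}$ on the tilings of $B_{j,b}$, and let $\bar w_{j,b}$ be the expectation of $g_{\mathcal T}$ under $\pi_{j,b}$. We take $\bar w_{j,b}$ so close to $w_{j,b}$ that

$$\|\bar w_{j,0}\|^2+\|\bar w_{j,1}\|^2\le\lambda,\qquad \Big\|\bigotimes_{j=1}^J(\bar w_{j,0}+\bar w_{j,1})-1\Big\|^2\le\lambda^{J-1}. \tag{15}$$

Algorithm 1 produces a random tiling. The family $\mathcal T_j(\mathbf b)$ tiles $B_{1,b_1}\times\dots\times B_{j,b_j}$, so the output tiles $\mathbb T^d$.

---

**Algorithm 1** Random tiling of $\mathbb T^d$

For each word $\mathbf b\in\{0,1\}^J$, let $\mathcal T_0(\mathbf b)$ contain one zero-dimensional box $A$, with $|A|=g_A=1$.

**for** $j=1$ to $J$ **do**

1. For every word $\mathbf b$ and every $A\in\mathcal T_{j-1}(\mathbf b)$, draw a tiling $\mathcal S(\mathbf b,A)$ from $\pi_{j,b_j}$, independently of all other draws.
2. Put $\mathcal T_j(\mathbf b)=\{A\times A':A\in\mathcal T_{j-1}(\mathbf b),\ A'\in\mathcal S(\mathbf b,A)\}$.

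**end for**

Output $\mathcal T=\bigcup_{\mathbf b}\mathcal T_J(\mathbf b)$.

---

For $0\le j\le J$ define

$$G_j=\sum_{\mathbf b}g_{\mathcal T_j(\mathbf b)}\otimes\bigotimes_{i>j}\bar w_{i,b_i}.$$

Then $G_0$ is the tensor product in (15), and $G_J=g_{\mathcal T}$. The increments are

$$G_j-G_{j-1}=\sum_{\mathbf b}\sum_{A\in\mathcal T_{j-1}(\mathbf b)}g_A\otimes\big(g_{\mathcal S(\mathbf b,A)}-\bar w_{j,b_j}\big)\otimes\bigotimes_{i>j}\bar w_{i,b_i}.$$

Given the first $j-1$ rounds, the terms of this sum are independent and have mean zero. Their expected square norms therefore add. By Lemma 12, the middle factor has expected square norm at most $V$, and $\|g_A\|^2\le\lambda^{j-1}|A|$. Hence

$$\begin{aligned}
\mathrm E\|G_j-G_{j-1}\|^2&\le V\lambda^{j-1}\sum_{\mathbf b}\ \prod_{i<j}|B_{i,b_i}|\ \prod_{i>j}\|\bar w_{i,b_i}\|^2\\
&\le V\lambda^{j-1}\cdot2\cdot\lambda^{J-j}=2V\lambda^{J-1}.
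\end{aligned}$$

Here summation over $b_i$ contributes $1$ for $i<j$, contributes $2$ for $i=j$, and contributes at most $\lambda$ for $i>j$.

The sequence $G_j$ is a martingale in $L^2(\mathbb T^d)$, so

$$\mathrm E\|g_{\mathcal T}-1\|^2=\|G_0-1\|^2+\sum_{j=1}^J\mathrm E\|G_j-G_{j-1}\|^2\le(2VJ+1)\lambda^{J-1}.$$

At least one outcome satisfies this bound. □

*Theorem 17 (Upper bound):* There are absolute constants $c,C>0$ with the following property. For every $d$ there is a sequence of finite partitions $\mathcal P_N$ of $\mathbb R^d$ into axis-parallel boxes such that, for every model satisfying Assumptions 1–3 and every $y$, the sequence is fine and

$$\lim_{N\to\infty}\|q_N-p\|_1=\lim_{N\to\infty}\|q_N^+-p^+\|_1\le Ce^{-cd}.$$

*Proof:* Let $d\ge3$, and lift the tiling of Theorem 16 to a periodic tiling $\mathcal T$ of $\mathbb R^d$. Let $\mathcal P_N$ consist of the boxes $(A/N)\cap[-N,N]^d$, $A\in\mathcal T$, that have positive volume, together with $3^d-1$ unbounded boxes that fill the complement of $[-N,N]^d$.

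The cells of the form $A/N$ cover $[-N+1,N-1]^d$, so Lemma 5 applies. Both limits equal

$$\int_{\mathbb T^d}|g_{\mathcal T}-1|\le\|g_{\mathcal T}-1\|\le\sqrt{2VJ+1}\;\lambda^{(J-1)/2}.$$

This is at most $Ce^{-cd}$ with $c=\frac17\ln(1/\lambda)$ and a suitable $C$. For $d\le2$ we use the unit grid and enlarge $C$. □

Theorems 8 and 17, together with (9), prove (3).

## VII. Conclusion

We have shown that the weak convergence of BGMA cannot be upgraded to $L^1$ convergence by any choice of shrinking boxes or simplices. By the simplex inequality, the same is true of all shrinking convex cells. Nevertheless, the smallest limiting error is $e^{-\Theta(d)}$. Axis-parallel boxes attain this order, although grids of boxes have error tending to $2$.

The example is an existence result. Its constant $c$ is small, we have not bounded its number of boxes, and the exact exponents in (3) remain open. Our lower bounds concern one partition of one prior density, followed by at most one update. They do not exclude cancellation between overlapping prior components that are partitioned separately.

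## Appendix A: Proof of Lemma 4

Put $f=\Lambda p$, and let $f_A$ be the average of $f$ over $A$. For a bounded cell define

$$e(A)=\frac1{\alpha_A}\Big(\big\|\alpha_A\Lambda_A\mathrm N^{\mu_A}_{\Sigma_A}-fg_A\big\|_1+\big\|(f-f_A)g_A\big\|_1\Big),$$

and let $e(A)=\infty$ for an unbounded cell. Call a point $x_0$ *regular* if $p$ is continuous and positive at $x_0$ and $h$ is continuously differentiable near $x_0$. The regular points have probability one.

We claim that $e(A)\to0$ along any sequence of cells that contain a fixed regular point $x_0$ and have diameter tending to zero. Substitute $\xi(z)=m_A+S_A^{1/2}z$. Then

$$e(A)=\int\Big|\Lambda_A(\xi(z))\nu_A(z)-\frac{|A|}{\alpha_A}f(\xi(z))\nu(z)\Big|\,\mathrm dz+\frac{|A|}{\alpha_A}\int|f(\xi(z))-f_A|\,\nu(z)\,\mathrm dz.$$

Here $\nu$ is the standard Gaussian density, and $\nu_A$ is the Gaussian density with the mean and covariance of $z$ under the prior conditioned on $A$.

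Under the uniform distribution on $A$, the vector $z$ has mean zero and identity covariance. The conditional prior has density $p|A|/\alpha_A$ with respect to that distribution, and this density tends to one uniformly on $A$. The mean and covariance of $\nu_A$ therefore tend to zero and the identity, whatever the shapes of the cells. Hence $\|\nu_A-\nu\|_1\to0$.

For each fixed $z$ we have $\xi(z)\to x_0$, and also $\mu_A\to x_0$. Consequently

$$\Lambda_A(\xi(z))\to\Lambda(x_0),\qquad f(\xi(z))\to f(x_0),\qquad f_A\to f(x_0),\qquad \frac{\alpha_A}{|A|}\to p(x_0).$$

The functions $f$ and $\Lambda_A$ are uniformly bounded, so the claim follows by dominated convergence.

Let $A_N(x)$ be the cell of $\mathcal P_N$ that contains the random state $x$. By fineness, its diameter tends to zero in probability. Passing to almost surely convergent subsequences and using the claim, we find that $e(A_N(x))\to0$ in probability. So there are numbers $\epsilon_N\to0$ such that the cells with $e(A)\le\epsilon_N$ have total probability tending to one.

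Let $\mathcal G_N$ be these cells, or any subfamily with total probability tending to one. The unnormalized posterior $Q_N=\sum_{A\in\mathcal P_N}\alpha_A\Lambda_A\mathrm N^{\mu_A}_{\Sigma_A}$ satisfies

$$\|Q_N-fg_{\mathcal G_N}\|_1\le\epsilon_N+\max p_v\sum_{A\in\mathcal P_N\setminus\mathcal G_N}\alpha_A\to0.$$

We also have $\sum_{A\in\mathcal G_N}\|(f-f_A)g_A\|_1\le\epsilon_N$. Since $\int g_A=|A|$, these two estimates give

$$\int Q_N=\sum_{A\in\mathcal G_N}\int_Af+o(1)\to\int f>0.$$

Normalizing $Q_N$ and $f$ proves (6). □

## Appendix B: Proof of Lemma 12

1) Completing the square gives $\int_{\mathbb R}\varphi(t)\varphi(t+s)\,\mathrm dt=\sqrt{3/\pi}\,e^{-3s^2}$. For an arc $I$ of length $\ell\le1/2$, unfolding the periodization yields

$$\|g_I\|^2=\ell\sqrt{3/\pi}\sum_{j\in\mathbb Z}e^{-3j^2/\ell^2}\le\ell\sqrt{3/\pi}\sum_{j\in\mathbb Z}e^{-12j^2}<0.98\,\ell.$$

The claim for boxes follows by taking products.

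2) The function $\psi(t)=\max_{|s|\le1/2}\varphi(t+s)$ is even, integrable and non-increasing in $|t|$. Let $\mathrm M$ be the centered Hardy–Littlewood maximal operator acting on periodic functions. It is bounded on $L^2(\mathbb T)$ by the maximal theorem [13, Ch. I]. For a periodic $u\ge0$, an arc $I$ of length $\ell$, and any $t\in I$,

$$\int_{\mathbb T}g_Iu\le\int_{\mathbb R}\psi\Big(\frac{s-t}\ell\Big)u(s)\,\mathrm ds\le\ell\,\|\psi\|_1\,\mathrm Mu(t).$$

The last inequality holds because $\psi$ is a positive superposition of indicators of centered intervals.

Now let $u\ge0$ belong to $L^2(\mathbb T^k)$, and let $\mathrm M_i$ act in the $i$th variable. Apply the preceding inequality in each variable and average over the points of a box $A$. This gives

$$\int g_Au\le\|\psi\|_1^k\int_A\mathrm M_1\cdots\mathrm M_ku.$$

The boxes of $\mathcal T$ are disjoint, so

$$\int g_{\mathcal T}u\le\|\psi\|_1^k\,\|\mathrm M_1\cdots\mathrm M_ku\|\le C_0^k\|u\|$$

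with an absolute constant $C_0\ge1$. Taking $u=g_{\mathcal T}$ gives $\|g_{\mathcal T}\|\le C_0^k$, and we may put $V=C_0^{10}$. □

## References

[1] S. Ali-Löytty, "On the convergence of the Gaussian mixture filter," Tampere University of Technology, Institute of Mathematics, Research Report 89, 2008.

[2] H. W. Sorenson and D. L. Alspach, "Recursive Bayesian estimation using Gaussian sums," *Automatica*, vol. 7, no. 4, pp. 465–479, 1971.

[3] D. L. Alspach and H. W. Sorenson, "Nonlinear Bayesian estimation using Gaussian sum approximations," *IEEE Transactions on Automatic Control*, vol. 17, no. 4, pp. 439–448, 1972.

[4] M. Raitoharju, S. Ali-Löytty, and R. Piché, "Binomial Gaussian mixture filter," *EURASIP Journal on Advances in Signal Processing*, 2015, doi:10.1186/s13634-015-0221-2.

[5] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

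[6] J. Kulik and K. A. LeGrand, "Nonlinearity and uncertainty informed moment-matching Gaussian mixture splitting," arXiv:2412.00343, 2024.

[7] V. Maz'ya and G. Schmidt, *Approximate Approximations*. American Mathematical Society, 2007.

[8] A. Darijani, B. Stratmann, R. B. Thapa, U. D. Hanebeck, J. Beyerer, and N. Afifi, "Closed-form Gaussian mixture representations of d-dimensional triangulated domains," arXiv:2611.00922, 2026.

[9] OpenAI, "A sharp entropy bound and the simplex inequality for isotropic constants," preprint, github.com/openai/math, October 2026.

[10] H. S. M. Coxeter, "Regular skew polyhedra in three and four dimensions, and their topological analogues," *Proceedings of the London Mathematical Society*, ser. 2, vol. 43, pp. 33–62, 1937.

[11] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," *Advances in Mathematics*, vol. 22, no. 2, pp. 131–145, 1976.

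[12] A. D. Wyner, "The common information of two dependent random variables," *IEEE Transactions on Information Theory*, vol. 21, no. 2, pp. 163–179, 1975.

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
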